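# Sharp connectivity conditions for distributed stochastic optimization over dependent random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stationary random networks on which the consensus+innovations stochastic gradient method has mean square error $O(1/k)$ for smooth strongly convex costs. No independence or mixing is assumed. Let $T$ be the time that the union of the communication graphs needs to become connected. With constant consensus weights, the rate holds if and only if $\mathbb P(T>t)=O(1/t)$. When this condition fails, no distributed algorithm attains the rate. We also find the exact condition for decaying consensus weights, and for convex or nonconvex local costs with a strongly convex sum. For an arbitrary nonstationary network, we give matching upper and lower bounds on the time-averaged error. Finally, we characterize when the method is asymptotically equivalent to its centralized counterpart. The critical tail exponent is $1$ in mean square, but only $1/3$ in probability.

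## 1. Introduction

Distributed optimization is often carried out over links that fail in bursts. A sensor may be shadowed, run out of energy, or move out of range. The network can then stay disconnected for a long random time, even though it is connected on average.

Jakovetic, Bajovic, Sahu and Kar [1] proved that the distributed stochastic gradient method has mean square error (MSE) $O(1/k)$ when the graphs are independent, identically distributed (i.i.d.) and connected on average. They assume twice differentiable, $\mu$-strongly convex local costs at $N$ nodes. Their step-sizes are $\alpha_0/(k+1)$ with $\alpha_0\mu>2N$, and their consensus weights are $\beta_0/(k+1)^\nu$ with $\nu\le1/2$. We study the same algorithm and replace the network assumption by conditions that are necessary as well as sufficient.

We make four contributions.

1. For stationary networks and $\nu=0$, the rate $O(1/k)$ holds exactly when the connection time satisfies $\mathbb P(T>t)=O(1/t)$. Thus $T$ may have infinite mean. The same condition is necessary for every distributed algorithm. We need only $\alpha_0\mu>1/2$ and Lipschitz gradients, and the graphs may depend on past gradient noise.
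2. If only the sum of the costs is strongly convex, the exact threshold for the method is $1/(t\log^2t)$ for convex local costs. It is $t^{-1-2\alpha_0|\kappa|}$ for local curvature bounded below by $\kappa<0$.
3. On every network, and for every $\nu\in[0,1)$, the worst-case time-averaged MSE is determined up to constants by the cubes of the successive connection times.
4. We give necessary and sufficient conditions for asymptotic equivalence with the centralized method, both in mean square and in probability.

Earlier work falls into three groups. The first sharpens the dependence of the rate on the topology and the condition number for a fixed graph [2]–[5]. We do not optimize these constants. Our question is which networks admit the rate at all.

The second group proves rates for changing graphs. Reference [6] assumes connectivity over windows of bounded length. The unified analysis of Koloskova et al. [7] samples mixing matrices from time-varying distributions and assumes an expected contraction over windows of fixed length. Central limit theorems for independent gossip matrices appear in [8], and Markovian graphs are treated in [9]. In [1], [6] and [7], the assumptions force $T$ to have a geometric tail.

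The third group allows more general dependence or long gaps. References [10] and [11] prove almost sure convergence over dependent networks, the latter for a different scheme and under a moment bound on the age of information. The closest precursor of our third contribution is due to Qin, Etesami and Uribe [12]. They bound the error of local stochastic gradient descent by a weighted sum of cubes of the communication intervals. Their result is an upper bound, for exact averaging by a server at deterministic intervals of restricted length.

We know of no earlier necessary and sufficient network condition for the $O(1/k)$ rate, or for equivalence with the centralized method, over dependent random graphs.

**Paper organization.** Section 2 sets up the model. Section 3 contains the theorems and their proofs. Section 4 works out a network with heavy-tailed outages, and Section 5 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For a stacked vector $x=(x_1,\dots,x_N)$, we write $\bar x=\frac1N\sum_ix_i$ and $\tilde x=x-\mathbf 1\otimes\bar x$. Time intervals consist of integers, and $s\wedge t=\min(s,t)$. Positive deterministic constants $c,C$ may change from line to line. They may depend on the problem and the algorithm parameters, but not on time. In Theorem 3.2 and in all lemmas, they do not depend on the law of the network.

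## 2. Model and algorithm

### A. Optimization and network models

There are $N\ge2$ nodes, which seek the minimizer $x^\star$ of
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad x\in\mathbb R^m.$$
Fix $\mu>0$ and $\kappa\le\mu$.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient, each $f_i-\frac\kappa2\|\cdot\|^2$ is convex, and $f$ is $\mu$-strongly convex.

The case $\kappa=\mu$ contains the costs of [1].

A *network* is any random sequence of undirected graphs $\mathcal G(0),\mathcal G(1),\dots$ on the nodes, with degrees at most $\theta$ and Laplacians $\mathcal L(k)$. It is *stationary* if its law is invariant under time shifts.

A *cut* is a nonempty proper set $S$ of nodes. Let $\partial_r(S)$ be the number of edges of $\mathcal G(r)$ that leave $S$. For real $n\ge1$, define
$$T(n)=\inf\Big\{t:\ \sum_{r=0}^{t-1}\partial_r(S)\ge n\text{ for every cut }S\Big\},\qquad T=T(1).$$
Thus $T$ is the first $t$ for which $\mathcal G(0)\cup\dots\cup\mathcal G(t-1)$ is connected. We write $T_s(n)$ and $T_s$ for the same quantities computed from $\mathcal G(s),\mathcal G(s+1),\dots$

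### B. Gradient noise model and the algorithm

Let
$$\alpha_k=\frac{\alpha_0}{k+1},\qquad \beta_k=\frac{\beta_0}{(k+1)^\nu},\qquad \nu\in[0,1),\qquad 0<\beta_0\theta<1,$$
and put $a=\alpha_0\mu>0$. The value $\beta_0=1/(1+\theta)$ suggested in [1] is allowed. Set $F(x)=\sum_if_i(x_i)$ and $W_k=(I-\beta_k\mathcal L(k))\otimes I_m$. From a deterministic $x(0)$, the algorithm of [1] runs
$$x(k+1)=W_kx(k)-\alpha_k\big(\nabla F(x(k))+v(k)\big).\tag{1}$$

Let $(\mathcal F_k)$ be a filtration such that $\mathcal L(s)$ and $v(s)$ are $\mathcal F_k$-measurable for $s<k$. We keep the noise condition of [1].

**Assumption 2.** Almost surely, $\mathbb E[v_i(k)\mid\mathcal F_k]=0$ and $\mathbb E[\|v_i(k)\|^2\mid\mathcal F_k]\le c_v\|x_i(k)\|^2+c_v'$.

A *problem* consists of a dimension, costs, an initial point and a noise process. Let $\mathcal P(\kappa)$ be the class of problems that satisfy Assumptions 1 and 2 for some finite $L,c_v,c_v'$. With $x^o=\mathbf 1\otimes x^\star$, put
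$$\mathrm{MSE}(k)=\mathbb E\|x(k)-x^o\|^2=\sum_{i=1}^N\mathbb E\|x_i(k)-x^\star\|^2.$$

A problem is *exogenous* if the whole graph sequence is $\mathcal F_0$-measurable. This covers noiseless problems and the usual case of fresh data drawn independently of the network. We assume exogeneity only where stated.

We compare (1) with the centralized recursion driven by the same noise:
$$z(k+1)=z(k)-\alpha_k\big(\nabla f(z(k))+\bar v(k)\big),\qquad z(0)=\bar x(0).\tag{2}$$

We also compare it with general *distributed algorithms*, of which we require only the following. On noiseless problems with given $m,L,\mu,x(0)$, the estimate of node $i$ at time $k$ is a function of a random seed, the entire graph sequence, and the costs of the nodes in the component of $i$ in $\mathcal G(0)\cup\dots\cup\mathcal G(k-1)$.

### C. Connection epochs

Call an interval $[s,t)$ *connecting* if
$$\sum_{r=s}^{t-1}\beta_r\,\partial_r(S)\ge\beta_0\quad\text{for every cut }S.$$
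For $\nu=0$, this says that the union graph over the interval is connected.

Set $t_0=0$. Let $t_{j+1}$ be the least $t$ for which $[t_j,t)$ is connecting, or $\infty$ if there is none. The intervals $[t_j,t_{j+1})$ are the *epochs*. Define
$$\ell_j(K)=\big|[t_j,t_{j+1})\cap[0,K)\big|,\qquad Q_p(K)=\sum_j\ell_j(K)^p.$$
Finally, let
$$G_k(h)=\max_{0\le s\le k-h}\mathbb P\big([s,s+h)\text{ is not connecting}\big),\qquad \psi(k)=\frac1{k^2}\sum_{h=0}^{k-1}(h+1)G_k(h),$$
with $G_k(h)=0$ for $h>k$. The sequence $k^2\psi(k)$ is nondecreasing. Since $\beta_r\ge\beta_0k^{-\nu}$ for $r<k$, a stationary network satisfies
$$G_k(h)\le\mathbb P(T(k^\nu)>h),\qquad k^2\psi(k)\le\mathbb E\big[(T(k^\nu)\wedge k)^2\big].\tag{3}$$

## 3. Performance analysis

### A. Statement of main results and auxiliary lemmas

For $t\ge1$, let
$$g(t)=\begin{cases}1,&\kappa>0,\\ \log(t+1),&\kappa=0,\\ t^{\alpha_0|\kappa|},&\kappa<0.\end{cases}$$

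**Theorem 3.1.** *Let the network be stationary, $\nu=0$ and $a>1/2$.*

*(a) For each $\gamma\in(0,1]$, the following are equivalent:*

- *(i) $\mathbb P(T>t)=O(t^{-\gamma})$;*
- *(ii) algorithm (1) has $\mathrm{MSE}(k)=O(k^{-\gamma})$ on every problem in $\mathcal P(\mu)$;*
- *(iii) some distributed algorithm has $\mathrm{MSE}(k)=O(k^{-\gamma})$ on every noiseless problem in $\mathcal P(\mu)$.*

*(b) For each $\kappa\le\mu$, algorithm (1) has $\mathrm{MSE}(k)=O(1/k)$ on every exogenous problem in $\mathcal P(\kappa)$ if and only if*
$$\mathbb P(T>t)=O\Big(\frac1{t\,g(t)^2}\Big).$$

The next theorem covers all networks and all $\nu$.

**Theorem 3.2.** *Let the network be arbitrary and $\nu\in[0,1)$. Consider algorithm (1) on $\mathcal P(\mu)$.*

*(a) If $a>1$, then $\mathrm{MSE}(k)\le C(1/k+\psi(k))$. If $a>1/2$ and $\psi(k)=O(k^{-\gamma})$ with $\gamma\in(0,1]$, then $\mathrm{MSE}(k)=O(k^{-\gamma})$.*

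*(b) If $a\ge2$, then for all $K\ge1$,*
$$\sum_{k=1}^Kk^2\,\mathrm{MSE}(k)\le C\big(K^2+\mathbb EQ_3(K)\big).$$
*Conversely, let $a>0$. There is one quadratic problem for which the left side is at least $c(K^2+\mathbb EQ_3(K))$ for every network and every $K$.*

*(c) Let the network be stationary and $a>1/2$. Then $\mathrm{MSE}(k)=O(1/k)$ on every problem in $\mathcal P(\mu)$ if and only if*
$$\mathbb E\big[(T(k^\nu)\wedge k)^2\big]=O(k).\tag{4}$$

Part (c) contains the theorem of [1]. Indeed, let $n,h\ge1$ be integers. If $T(n)>2nh$, then at least $n$ of the first $2n$ blocks of length $h$ have a disconnected union. Markov's inequality gives $\mathbb P(T(n)>2nh)\le2\mathbb P(T>h)$, so $\mathbb E[T(n)^2]\le8n^2\mathbb E[T^2]$.

Hence (4) holds for all $\nu\le1/2$ whenever $\mathbb E[T^2]<\infty$. This includes i.i.d. graphs that are connected on average. For $\nu>1/2$, condition (4) always fails, because $T(n)\ge n/\theta$.

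**Theorem 3.3.** *Let the network be stationary and $\nu=0$. Put $\Delta_k=\sqrt k\,\|x(k)-\mathbf 1\otimes z(k)\|$.*

*(a) Let $a>1/2$. Then $\mathbb E\Delta_k^2\to0$ on every exogenous problem in $\mathcal P(\mu)$ if and only if $\mathbb P(T>t)=o(1/t)$.*

*(b) Let $a\ge2$. Then $\Delta_k\to0$ in probability on every problem in $\mathcal P(\mu)$ if and only if $K^{-3/2}Q_2(K)\to0$ in probability. The latter holds whenever $\mathbb P(T>t)=o(t^{-1/3})$.*

Under the condition in (a), every node inherits the leading MSE constant of (2). Under the condition in (b), every node inherits any limit law of $\sqrt k(z(k)-x^\star)$. Section 4 shows that the exponent $1/3$ is sharp.

**Proof strategy and auxiliary lemmas.** Let $y(k)$ be the iterates of (1) with the same graphs and initial point but without noise, and let $u(k)=x(k)-y(k)$. On $\mathcal P(\mu)$, we first show that $u(k)$ has mean square $O(1/k)$ on every network, connected or not (Subsection 3-B). We then bound $y(k)$ from above and from below on each realization of the network (Subsection 3-C). The theorems follow in Subsections 3-D to 3-F.

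The first lemma is a standard estimate in the style of Chung [15].

**Lemma 3.4.** *Let $\zeta_k,r_k\ge0$ and $\lambda\in\mathbb R$ satisfy*
$$\zeta_{k+1}\le\Big(1-\frac\lambda{k+1}+\frac C{(k+1)^2}\Big)\zeta_k+r_k.$$
*Then $\zeta_k\le C'k^{-\lambda}\big(\zeta_0+\sum_{s=1}^ks^\lambda r_{s-1}\big)$ for $k\ge1$.*

*Proof.* Bound each factor using $1+t\le e^t$. For $s\ge1$, the product of these bounds over the indices $s,\dots,k-1$ is at most $C'(s/k)^\lambda$. Now unroll the recursion. ∎

Let $n(s,k)$ be the number of complete epochs contained in $[s,k)$. Part (b) of the next lemma adapts the sorted-gap argument of [13]. Measuring time by accumulated cut weight is familiar from continuous-time consensus [14].

**Lemma 3.5.** *(a) For all vectors $u,w$,*
$$\|W_ku-w\|^2\le\|u\|^2-2u^\top w+C\|w\|^2.$$
*(b) There is $q\in(0,1)$, depending only on $N,\beta_0,\theta$, such that $\|W_{k-1}\cdots W_su\|\le q^{n(s,k)}\|u\|$ whenever $\bar u=0$.*

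*Proof.* It suffices to take $m=1$. Let $\eta=2-2\beta_0\theta>0$. Since $\|\mathcal L(k)\|\le2\theta$,
$$\|u\|^2-\|W_ku\|^2\ge\eta\beta_ku^\top\mathcal L(k)u\ge\frac\eta2\|u-W_ku\|^2.\tag{5}$$
For (a), expand the square and use (5) together with
$$2(u-W_ku)^\top w\le\frac\eta2\|u-W_ku\|^2+\frac2\eta\|w\|^2.$$

For (b), each $W_r$ is nonexpansive, so it suffices to treat one connecting interval $[s,t)$. Let $\|u\|=1$, $\bar u=0$ and $u^r=W_{r-1}\cdots W_su$. The entries of $u$ have range at least $N^{-1/2}$. Sorting them gives a cut $S$ with
$$\min_{i\in S}u_i-\max_{i\notin S}u_i\ge\delta:=N^{-3/2}.$$

Write $\omega_r=\beta_r\partial_r(S)$. The matrices $W_r$ are stochastic, so all entries of $u^r$ lie in $[-1,1]$. Averaging within $S$ cannot lower the minimum over $S$. Hence step $r$ lowers that minimum by at most $2\omega_r$. Likewise, it raises the maximum outside $S$ by at most $2\omega_r$.

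Let $\omega=\min(\beta_0,\delta/8)$, and let $r^*<t$ be the first index with $\sum_{r=s}^{r^*}\omega_r\ge\omega$. For $s\le r\le r^*$, the gap of $u^r$ across $S$ is at least $\delta-4\omega\ge\delta/2$. Summing (5) over these $r$ gives
$$\|u^t\|^2\le1-\eta\omega\delta^2/4=:q^2.\qquad∎$$

### B. Mean square boundedness of the iterates

Write $\|X\|_0=\mathbb E[\|X\|^2\mid\mathcal F_0]^{1/2}$ and
$$M_k=1+\max_{0\le s\le k}\|x(s)-x^o\|_0.$$

**Lemma 3.6.** *On every network, the following hold almost surely for $k\ge1$.*

*(a) On $\mathcal P(\kappa)$, $M_k\le Cg(k)$. In particular, $\|y(k)\|\le C$ on $\mathcal P(\mu)$.*

*(b) On $\mathcal P(\mu)$ with $a>1/2$, $\|u(k)\|_0\le Ck^{-1/2}$.*

*(c) On $\mathcal P(\kappa)$ with $a>1/2$, $\|z(k)-x^\star\|_0\le CM_kk^{-1/2}$.*

*Proof.* (a) Let $e_k=\|x(k)-x^o\|_0$. We have $W_kx^o=x^o$ and
$$(x-x^o)^\top\nabla F(x)\ge\kappa\|x-x^o\|^2-\|\nabla F(x^o)\|\,\|x-x^o\|.$$
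Apply Lemma 3.5(a) with $w=\alpha_k(\nabla F(x(k))+v(k))$. By Assumption 2,
$$e_{k+1}^2\le(1-2\kappa\alpha_k+C\alpha_k^2)e_k^2+C\alpha_ke_k+C\alpha_k^2.$$
For $C'$ large, the factor $1-\kappa\alpha_k+C'\alpha_k^2$ is at least $1/2$, and comparing squares gives
$$e_{k+1}\le(1-\kappa\alpha_k+C'\alpha_k^2)e_k+C'\alpha_k.$$
Lemma 3.4 with $\lambda=\alpha_0\kappa$ yields $e_k\le Cg(k)$. The bound on $y(k)$ is the noiseless exogenous case.

(b) We have
$$u(k+1)=W_ku(k)-\alpha_k\big(\nabla F(x(k))-\nabla F(y(k))+v(k)\big).\tag{6}$$
By (a), $\|v(k)\|_0\le C$. Apply Lemma 3.5(a). The only term linear in the noise is $u(k)^\top v(k)$. It has conditional mean zero, even if $\mathcal L(k)$ and $v(k)$ are dependent. Strong convexity of $F$ gives
$$\|u(k+1)\|_0^2\le(1-2\mu\alpha_k+C\alpha_k^2)\|u(k)\|_0^2+C\alpha_k^2.$$
Apply Lemma 3.4 with $\lambda=2a>1$.

(c) By (2) and strong convexity of $f$, the sequence $\|z(k)-x^\star\|_0^2$ satisfies the same recursion with last term $C\alpha_k^2M_k^2$. Apply Lemma 3.4 and use that $M_k$ is nondecreasing. ∎

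### C. Disagreement bounds

The network enters the upper bounds through
$$D_k=\sum_{s=1}^kq^{n(s,k)}.$$
Clearly $1\le D_k\le k$ and $D_{k+1}\le D_k+1$. For $j\ge0$, let $A_j(k)$ be the number of $s\in[1,k]$ with $n(s,k)\le j$.

**Lemma 3.7.** *(a) For $p\in\{2,3\}$, $\sum_{k=1}^KD_k^{p-1}\le CQ_p(K)$.*

*(b) For integers $j,h\ge0$, $\mathbb P\big(A_j(k)>2(j+2)h\big)\le2G_k(h)$.*

*(c) For real $p\ge1$, $\mathbb ED_k^p\le C_p\sum_{h=0}^{k-1}(h+1)^{p-1}G_k(h)$.*

*Proof.* (a) Write $\ell_j=\ell_j(K)$. If $s-1$ lies in epoch $i$ and $k-1$ lies in epoch $j$, then $n(s,k)\ge j-i-1$. For such $k\le K$ we get $D_k\le\hat\ell_j/q$, where $\hat\ell_j=\sum_{i\le j}q^{j-i}\ell_i$. Hölder's inequality and Young's convolution inequality give
$$\sum_j\ell_j\hat\ell_j^{\,p-1}\le(1-q)^{1-p}\sum_j\ell_j^p.$$

(b) The case $h=0$ is trivial, so let $h\ge1$ and $s=k-2(j+2)h$. Since $n(\cdot,k)$ is nonincreasing, the event requires $s\ge1$ and $n(s,k)\le j$.

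Split $[s,k)$ into $2(j+2)$ blocks of length $h$. If a block $[s',t')$ is connecting, then the epoch containing $s'$ has its right endpoint in $(s',t']$. So $j+2$ connecting blocks would give $j+1$ complete epochs in $[s,k)$. On the event, therefore, at least $j+2$ blocks are not connecting. Markov's inequality proves the claim.

(c) We have $D_k=(1-q)\sum_{j\ge0}q^jA_j(k)$. By Jensen's inequality,
$$D_k^p\le(1-q)\sum_{j\ge0}q^jA_j(k)^p.$$
By (b) and $A_j(k)\le k$,
$$\mathbb EA_j(k)^p\le2(2j+4)^p\sum_{h=0}^{k-1}\big((h+1)^p-h^p\big)G_k(h).$$
Sum over $j$. ∎

For a nonnegative sequence $w$, define
$$\mathcal H_k[w_s]=w_k+k^{-a}\sum_{s=1}^ks^{a-1}w_s.$$
Then $\mathcal H_k[w_s]\le C\max_{1\le s\le k}w_s$. For $\lambda<a$, this operation preserves both $O(k^{-\lambda})$ and $o(k^{-\lambda})$. By Minkowski's inequality, the same is true for the $L^1$ and $L^2$ norms of random sequences.

**Lemma 3.8.** *(a) On exogenous problems in $\mathcal P(\kappa)$,*
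$$\|x(k)-\mathbf 1\otimes z(k)\|_0\le C\,\mathcal H_k[M_sD_s/s].$$
*(b) On all problems in $\mathcal P(\mu)$,*
$$\|x(k)-\mathbf 1\otimes z(k)\|\le C(B_k+R_k),$$
*where $B_k=\mathcal H_k[D_s/s]$ and $R_k=\mathcal H_k[\|\tilde u(s)\|]$.*

*Proof.* For $k\ge2$, unroll (1) from $s_0=\lfloor k/2\rfloor$. Lemma 3.5(b) gives
$$\|\tilde x(k)\|\le q^{n(s_0,k)}\|\tilde x(s_0)\|+\frac{2\alpha_0}k\sum_{s=s_0+1}^kq^{n(s,k)}\big\|\nabla F(x(s-1))+v(s-1)\big\|.$$
By monotonicity of $n(\cdot,k)$, we have $q^{n(s_0,k)}\le2D_k/k$. On exogenous problems the powers of $q$ are $\mathcal F_0$-measurable, so
$$\|\tilde x(k)\|_0\le CM_kD_k/k.\tag{7}$$
This also holds for $k=1$. Its noiseless case on $\mathcal P(\mu)$ reads $\|\tilde y(k)\|\le CD_k/k$.

Next, the map $x\mapsto x-\alpha\nabla f(x)$ is Lipschitz with constant
$$(1-2\mu\alpha+L^2\alpha^2)^{1/2}\le1-\mu\alpha+L^2\alpha^2/2.$$
Averaging (1) over the nodes and subtracting (2) therefore gives
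$$\|\bar x(k+1)-z(k+1)\|\le(1-\mu\alpha_k+L^2\alpha_k^2/2)\|\bar x(k)-z(k)\|+L\alpha_k\|\tilde x(k)\|.$$
By Lemma 3.4,
$$\|x(k)-\mathbf 1\otimes z(k)\|\le Ck^{-a}+C\,\mathcal H_k[\|\tilde x(s)\|].$$
Also $k^{-a}\le\mathcal H_k[D_s/s]$, because $D_1=1$. Part (a) now follows from (7), and part (b) from $\tilde x=\tilde y+\tilde u$. ∎

For the lower bounds, take $m=N$, $x(0)=0$ and
$$\nabla f_i(x)=\phi(x)-b_i,\qquad b_i=\mathbf e_i-\mathbf 1/N.\tag{8}$$
Here $\mathbf e_i$ is the $i$th unit vector. The map $\phi$ is either $\phi(x)=\mu x$ or $\phi(x)=2\mu x+\mu|x|$, with the absolute value taken entrywise. Both choices satisfy Assumption 1 with $\kappa=\mu$, and both have $x^\star=0$. Put $Y_k=k\|y(k)\|$.

**Lemma 3.9.** *Consider (8), and let $p\in\{2,3\}$. If $\ell\ge3$ and $[t',t'+\ell-1)$ is not connecting, then*
$$\sum_{k=t'}^{t'+\ell-1}Y_k^{p-1}\ge c\,\ell^p.$$
*Consequently, $\sum_{k=0}^{K-1}Y_k^{p-1}\ge c\,(Q_p(K)-4K)$.*

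*Proof.* Let $t=t'+\ell-1$, $h=\lfloor(\ell-1)/2\rfloor\ge\ell/4$ and $s=t-h$. Then $s-h\ge t'$ and $t\le2s$. Some cut $S$ has $\sum_{r=s}^{t-1}\beta_r\partial_r(S)<\beta_0$.

Sum the noiseless update over $i\in S$ and $r\in[s,t)$. Edges inside $S$ cancel, and the edges leaving $S$ have total weight below $\beta_0$. Moreover, $\|\phi(x)\|\le3\mu\|x\|$,
$$\frac{\alpha_0h}t\le\sum_{r=s}^{t-1}\alpha_r\le\alpha_0,\qquad \Big\|\sum_{i\in S}b_i\Big\|^2=|S|\Big(1-\frac{|S|}N\Big)\ge\frac12.$$
Solving for the term that contains $\sum_{i\in S}b_i$ gives
$$h/t\le C\max_{s\le r\le t}\|y(r)\|.$$
Hence $Y_r\ge c_1h$ for some $r\in[s,t]$.

Since $y$ is bounded and $W_k$ is nonexpansive, $\|y(k+1)\|\le\|y(k)\|+C\alpha_k$. It follows that $Y_{k+1}\le Y_k+C_0$. Put $c_2=\min(1,c_1/(2C_0))$. Then $Y_{r-j}\ge c_1h/2$ for all integers $0\le j\le c_2h$. This gives at least $c_2h$ indices in $[t',t]$, which proves the first claim.

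For the second claim, apply the first to each epoch truncated at $K$. The truncated epochs of length at most $2$ contribute at most $4K$ to $Q_p(K)$. ∎

### D. Proof of Theorem 3.2

For $a>1/2$, Lemmas 3.6 and 3.8(b) give $\|R_k\|_{L^2}\le Ck^{-1/2}$ and
$$\mathrm{MSE}(k)\le C\big(1/k+\mathbb EB_k^2\big).\tag{9}$$

(a) Lemma 3.7(c) gives $\|D_s/s\|_{L^2}\le C\sqrt{\psi(s)}$. The second assertion follows because $\gamma/2<a$. For the first, use $s\sqrt{\psi(s)}\le k\sqrt{\psi(k)}$ for $s\le k$, together with $\sum_{s\le k}s^{a-2}\le Ck^{a-1}$.

(b) For $a\ge2$,
$$kB_k\le D_k+\frac1k\sum_{s=1}^kD_s.\tag{10}$$
Hardy's inequality states that $\sum_{k\le K}\big(\frac1k\sum_{s\le k}D_s\big)^2\le4\sum_{k\le K}D_k^2$. With (9) and Lemma 3.7(a), it proves the upper bound.

For the lower bound, take (8) with $\phi(x)=\mu x$ and i.i.d. standard Gaussian noise independent of the network. Given the network, $u(k)$ is linear in the noise and has mean zero. So
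$$\mathrm{MSE}(k)=\mathbb E\|y(k)\|^2+\mathbb E\|u(k)\|^2.$$
Averaging (6) over the nodes gives
$$\mathbb E\|\bar u(k)\|^2=\sum_{s=1}^k\alpha_{s-1}^2\prod_{r=s}^{k-1}(1-\mu\alpha_r)^2\ge\frac ck.$$
For the inequality, keep the terms $s>k/2$ when $k$ is large, and the last term otherwise. By Lemma 3.9,
$$\sum_{k=1}^Kk^2\,\mathrm{MSE}(k)\ge cK^2+c\max\{0,\mathbb EQ_3(K)-4K\}\ge c'\big(K^2+\mathbb EQ_3(K)\big).$$

(c) Sufficiency follows from (a) and (3). Conversely, if $\mathrm{MSE}(k)=O(1/k)$ on the problem just used, then $\mathbb EQ_3(K)=O(K^2)$.

Write $\ell_j=\ell_j(3K)$, and let $s\in[K,2K)$ lie in epoch $j$. Suppose first that $t_{j+2}\le3K$. Then $[s,t_{j+2})$ is connecting and its weights are at most $\beta_0K^{-\nu}$, so $T_s(K^\nu)\le\ell_j+\ell_{j+1}$. Otherwise, $\ell_j+\ell_{j+1}=3K-t_j>K$.

In both cases $T_s(K^\nu)\wedge K\le\ell_j+\ell_{j+1}$. Sum the squares over $s$, and use stationarity and Hölder's inequality:
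$$K\,\mathbb E\big[(T(K^\nu)\wedge K)^2\big]\le\mathbb E\sum_j\ell_j(\ell_j+\ell_{j+1})^2\le4\,\mathbb EQ_3(3K)=O(K^2).\qquad∎$$

### E. Proof of Theorem 3.1

**Part (a).** Statement (i) gives $\psi(k)=O(k^{-\gamma})$ by (3), so Theorem 3.2(a) gives (ii). Clearly (ii) implies (iii).

Now consider $N$ noiseless scalar problems, all started at zero. In the first, every $f_i$ equals $\frac\mu2x^2$, so $x^\star=0$. In problem $l\in\{2,\dots,N\}$, the cost $f_l$ is replaced by $\frac\mu2(x-N)^2$, so $x^\star=1$.

If $T>k$, some node $l$ lies outside the component of node 1. With the same seed, node 1 then has the same estimate $\hat x$ in problems $1$ and $l$. Since $\hat x^2+(\hat x-1)^2\ge1/2$, every distributed algorithm satisfies
$$\sum_{l=1}^N\mathrm{MSE}_l(k)\ge\tfrac12\,\mathbb P(T>k).\tag{11}$$
Thus (iii) implies (i).

**Part (b), necessity.** For each cut $S$, take the noiseless scalar problem started at zero with
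$$f_i(x)=\frac\kappa2x^2-x\quad(i\in S),\qquad f_i(x)=\frac{(N\mu-|S|\kappa)x^2/2+|S|x}{N-|S|}\quad(i\notin S).$$
It belongs to $\mathcal P(\kappa)$, and $f(x)=\frac\mu2x^2$.

Until an edge leaves $S$, all nodes of $S$ hold the value $w_k$ given by
$$w_0=0,\qquad w_{k+1}=(1-\kappa\alpha_k)w_k+\alpha_k.$$
This value equals $\sum_{r<k}\alpha_r$ if $\kappa=0$, and $\kappa^{-1}\big(1-\prod_{r<k}(1-\kappa\alpha_r)\big)$ otherwise. In each case $w_k\ge cg(k)$ for large $k$.

If $T>k$, some cut has not been crossed before time $k$. Hence, for large $k$,
$$\sum_S\mathrm{MSE}_S(k)\ge c\,g(k)^2\,\mathbb P(T>k).$$
There are finitely many cuts, so necessity follows.

**Part (b), sufficiency.** Put $d_s=M_sD_s/s$. Lemmas 3.6(c) and 3.8(a) give
$$\|x(k)-x^o\|_0\le CM_kk^{-1/2}+C\,\mathcal H_k[d_s].\tag{12}$$
It suffices to prove that $\sup_k\mathbb EM_k^2<\infty$ and $\mathbb Ed_k^2=O(1/k)$.

We first show that $M_k$ stops growing after the last long disconnection. By (12), there is $C_1\ge1$ such that
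$$M_k\le C_1\Big(1+\max_{1\le s\le k}M_s\big(D_s/s+s^{-1/2}\big)\Big).$$
Let $\varepsilon=1/(4C_1)$ and
$$\tau=\sup\{s\ge1:\ D_s>\varepsilon s\ \text{ or }\ s^{-1/2}>\varepsilon\}.$$
In the maximum, the terms with $s>\tau$ are at most $M_k/(2C_1)$. The other terms are at most $Cg(\tau\wedge k)$, by Lemma 3.6(a). Therefore
$$M_k\le Cg(\tau\wedge k).\tag{13}$$

Next we bound the tail of $\tau$. Let $p=2+2\alpha_0\max(-\kappa,0)$. The hypothesis gives $\mathbb P(T>h)\le C(h+1)^{1-p}$, so $\mathbb ED_k^p\le Ck$ by Lemma 3.7(c).

Suppose $D_s>\varepsilon s$ for some $s\in[t,2t]$. Since $D_{r+1}\le D_r+1$, at least $\varepsilon t/2$ indices $r\le2t$ have $D_r>\varepsilon t/2$. By Markov's inequality, this event has probability at most
$$Ct^{-p-1}\sum_{r\le2t}\mathbb ED_r^p\le Ct^{1-p}.$$
Summing over dyadic intervals gives $\mathbb P(\tau\ge t)\le Ct^{1-p}$. Hence $\mathbb Eg(\tau)^2<\infty$ and $\mathbb E(\tau\wedge k)^p\le Ck$. By (13), $\sup_k\mathbb EM_k^2<\infty$.

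It remains to bound $d_k$. If $\kappa\ge0$, Lemmas 3.6(a) and 3.7(c) give
$$k^2\,\mathbb Ed_k^2\le Cg(k)^2\,\mathbb ED_k^2\le Cg(k)^2\sum_{h=1}^kg(h)^{-2}=O(k).$$
If $\kappa<0$, then (13) gives
$$k^2\,\mathbb Ed_k^2\le C\,\mathbb E\big[D_k^2(\tau\wedge k)^{p-2}\big]\le C\big(\mathbb ED_k^p+\mathbb E(\tau\wedge k)^p\big)=O(k).\qquad∎$$

### F. Proof of Theorem 3.3

Each network condition in the theorem implies $T<\infty$ almost surely. For the condition on $Q_2$, note that $Q_2(K)=K^2$ on $\{T=\infty\}$. We first show that $T<\infty$ makes $R_k$ negligible.

Fix integers $j,h\ge1$, let $k>2(j+2)h$, and put $s=k-2(j+2)h$. By (6) and Lemma 3.5(b),
$$\|\tilde u(k)\|\le q^{n(s,k)}\|u(s)\|+\sum_{r=s}^{k-1}\alpha_r\big(L\|u(r)\|+\|v(r)\|\big).$$
For fixed $j,h$, the sum is $O(1/k)$ in $L^2$. By Lemma 3.7(b),
$$\mathbb Eq^{2n(s,k)}\le q^{2j}+2\,\mathbb P(T>h),$$
which is arbitrarily small for large $j$ and $h$.

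The Cauchy–Schwarz inequality and Lemma 3.6(b) now give $\mathbb E\|\tilde u(k)\|=o(k^{-1/2})$. On exogenous problems, conditioning on $\mathcal F_0$ gives the same conclusion in $L^2$. Thus
$$\mathbb ER_k=o(k^{-1/2}),\qquad\text{and}\qquad\|R_k\|_{L^2}=o(k^{-1/2})\ \text{ on exogenous problems}.\tag{14}$$

**Part (a).** If $\mathbb P(T>t)=o(1/t)$, Lemma 3.7(c) gives $\mathbb ED_k^2=o(k)$. Hence $\|B_k\|_{L^2}=o(k^{-1/2})$, and Lemma 3.8(b) with (14) gives $\mathbb E\Delta_k^2\to0$.

Conversely, on noiseless problems Lemma 3.4 gives $\|z(k)-x^\star\|=O(k^{-a})$. So $\mathbb E\Delta_k^2\to0$ forces $\mathrm{MSE}(k)=o(1/k)$. Now apply (11).

**Part (b), sufficiency.** Take $j=\lceil\log k/\log(1/q)\rceil$. Then
$$D_k\le A_j(k)+kq^j\le A_j(k)+1.$$
By Lemma 3.7(b), the variables $D_k/\log k$, $k\ge2$, are bounded in probability. By (10) and Lemma 3.7(a),
$$\sqrt kB_k\le k^{-1/2}D_k+Ck^{-3/2}Q_2(k)\to0\quad\text{in probability}.$$
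Lemma 3.8(b) and (14) show that $\Delta_k\to0$ in probability.

**Part (b), necessity.** Take (8) with $\phi(x)=2\mu x+\mu|x|$ and no noise. Then $z(k)=0$, so $\sqrt k\,\|y(k)\|\to0$ in probability. The sum $\sigma_k$ of all entries of $y(k)$ satisfies
$$\sigma_{k+1}=(1-2\mu\alpha_k)\sigma_k-\mu\alpha_k\|y(k)\|_1.$$
For large $K$, the products of the factors $1-2\mu\alpha_k$ over subintervals of $[K,2K)$ lie in $[c,1]$. Hence
$$K^{-2}\sum_{k=K}^{2K-1}Y_k\le C\big(|\sigma_K|+|\sigma_{2K}|\big).$$

Let $Q'$ be $Q_2(K)$ computed from $\mathcal G(K),\mathcal G(K+1),\dots$ By stationarity, it has the law of $Q_2(K)$. Applying the first claim of Lemma 3.9 to these restarted epochs gives $\sum_{k=K}^{2K-1}Y_k\ge c(Q'-4K)$. Therefore
$$K^{-3/2}Q'\le4K^{-1/2}+C\sqrt K\big(|\sigma_K|+|\sigma_{2K}|\big)\to0\quad\text{in probability}.$$

**Part (b), the tail condition.** For $s$ in epoch $j$ we have $T_s\ge t_{j+1}-s$. So $Q_2(K)\le2\sum_{s<K}T_s$.

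Suppose $\mathbb P(T>t)=o(t^{-1/3})$, and let $h=\lceil K^{3/4}\rceil$. Every interval of length $2h$ contains a block $[ih,(i+1)h)$. Thus
$$\mathbb P\Big(\max_{s<K}T_s>2h\Big)\le(K/h+2)\,\mathbb P(T>h)\to0.$$
Also,
$$\mathbb E\sum_{s<K}(T_s\wedge2h)=K\cdot o(h^{2/3})=o(K^{3/2}).$$
Markov's inequality completes the proof. ∎

## 4. Example

Let a fixed connected graph be present at the points of a stationary renewal process, with no links at other times. Let the gaps $\xi$ between renewals satisfy
$$\mathbb P(\xi>t)=(t+1)^{-1-\gamma},\qquad t=0,1,\dots,$$
where $\gamma>0$. For every $\gamma$, this network is connected on average, and
$$\mathbb P(T>t)=\frac1{\mathbb E\xi}\sum_{s\ge t}\mathbb P(\xi>s)=\Theta(t^{-\gamma}).$$
For $\nu=0$ and $a\ge2$, the theorems give the following thresholds.

| Property of algorithm (1) | Holds on the whole class exactly when |
|---|---|
| $O(1/k)$ MSE, strongly convex local costs | $\gamma\ge1$ |
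| $O(1/k)$ MSE, convex local costs (exogenous) | $\gamma>1$ |
| $O(1/k)$ MSE, local curvature at least $\kappa<0$ (exogenous) | $\gamma\ge1-2\alpha_0\kappa$ |
| Equivalence with (2) in mean square (exogenous) | $\gamma>1$ |
| Equivalence with (2) in probability | $\gamma>1/3$ |

For $\gamma<1$, the worst-case rate on $\mathcal P(\mu)$ is $k^{-\gamma}$. By (11), no distributed algorithm improves on it.

Only the failure in the last row needs an argument. The epoch lengths after the first are independent copies of $\xi$. By the law of large numbers, $\lfloor K/(2\mathbb E\xi)\rfloor$ of them are completed before time $K$ with probability tending to one. If $\gamma\le1/3$, one of these exceeds $K^{3/4}$ with probability bounded away from zero. On that event $Q_2(K)\ge K^{3/2}$, so the condition of Theorem 3.3(b) fails.

The necessity proof of Theorem 3.3(b) used costs that are not twice differentiable. The exponent $1/3$ is also sharp for quadratics. Take $N=2$, $m=1$, $\beta_0<1/2$ and
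$$f_1'(x)=3\mu x-1,\qquad f_2'(x)=\mu x+1,$$
so that $x^\star=0$. Let $w_k=-\bar y(k)$ and $d_k=(y_1(k)-y_2(k))/2$, and let $\chi_k$ indicate that the link is present. Then
$$w_{k+1}=(1-2\mu\alpha_k)w_k+\mu\alpha_kd_k,$$
$$d_{k+1}=(1-2\beta_0\chi_k-2\mu\alpha_k)d_k+\alpha_k(1+\mu w_k).$$

All coefficients are nonnegative from some deterministic time $k_0$ on. Restarting from zero at $k_0$ changes the solution by $O(k^{-a})$, by Lemmas 3.5(a) and 3.4. The restarted solution is nonnegative. After $j$ steps of an outage inside $[K,2K)$, it has $d_k\ge cj/K$. An outage of length $\ell\ge2$ therefore gives $w_{2K}\ge c\ell^2/K^2$.

If $\gamma<1/3$, choose $\lambda\in(3/4,1/(1+\gamma))$. By the renewal argument above and stationarity, $[K,2K)$ contains an outage of length at least $K^\lambda$ with probability tending to one. Together with Lemma 3.6(b), this gives
$$\sqrt K\,\|x(2K)-x^o\|\to\infty\quad\text{in probability},$$
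for every noise satisfying Assumption 2. So $\sqrt k\,(x(k)-x^o)$ has no limit law.

## 5. Conclusion

For the distributed stochastic gradient method, independence of the graphs can be replaced by an exact condition on the time the network takes to connect. With constant weights and strongly convex local costs, the method attains MSE $O(1/k)$ on every stationary network on which any distributed algorithm does. Decaying weights, weaker local convexity and equivalence with the centralized method each have their own exact condition. The sharp dependence of the constants on $N$, and the case of directed graphs, are not addressed here.
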